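# Exceptional Sets for the Duality of Linear Relations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $A:E\to F$ be a continuous linear map. Let $K$ be a non-empty closed convex set in $F$, with asymptotic cone $C_K$ and support function $\sigma_K(g)=\sup_{w\in K}g(w)$. For $y\in F$ and $f\in E'$, put

$$p=\inf\{f(x):y-Ax\in K\},\qquad d=\sup\{g(y)-\sigma_K(g):g\in F',\ {}^tAg=f\}.\tag{1}$$

Always $d\le p$. From a theorem of Dieudonné [4], Fan ([9], Theorem 4) deduced the following.

*Let $E,F$ be separated locally convex spaces, with $A(E)$ closed, $K$ locally compact and $f\in{}^tA(F')$. Suppose that $Ax_0\in K$ and $f(x_0)\ge0$ for some $x_0$, and that $Ax\in C_K$, $f(x)\ge0$ imply $Ax=0$. Then $p=d$ whenever $p<+\infty$, and the infimum is attained whenever it is finite.*

(Fan expresses $d$ through the polar of $K$. The two expressions agree because of the point $x_0$.)

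We shall remove all these hypotheses on $A$, $K$ and $f$ when $E,F$ are Banach spaces, and find the size of the set of data on which the equality then fails. Size is measured in suitably large $N$-dimensional spaces of data, in which $y$ and $f$ vary and $A$ is perturbed by operators of finite rank. There are two results.

- In arbitrary Banach spaces, the data with $d<p<+\infty$ form a set of $\sigma$-finite $(N-2)$-dimensional measure. The exponent cannot be lowered for $E=c_0$.
- Suppose that $E$ has the Radon–Nikodým property, or that $A(E)$ is closed and $K$ is locally compact. Then the data with a finite non-zero gap $p-d$ have $(N-3)$-dimensional measure zero, and a finite infimum is almost always attained. The exponent cannot be lowered even for $F=\mathbb R^4$.

These are statements about all data outside a small set. They do not replace Fan's criterion for an individual datum, and we make no claim beyond Banach spaces.

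Much later work gives other conditions for an individual datum; see [19] and, for recent closedness-free criteria, [14], [16]. The closest results on exceptional sets known to us are finite-dimensional. Pataki and Tunçel [15] and Dür, Jargalsaikhan and Still [7] prove generic regularity of conic programs. Schurr, Tits and O'Leary [17] prove that almost every matrix admits no gap. Borwein and Moors [1] and Dinh and Pham [5] show that the linear maps under which a given closed convex set has a non-closed image form a $\sigma$-porous set. These results discard the ill-posed data, which in general fill a hypersurface. Our theorems show that gaps are rare even inside that hypersurface, and they allow infinite dimensions and sets that are not cones.

Section 2 contains the theorems and the examples showing that they are sharp. Section 3 treats finite-dimensional problems over convex sets that need not be closed. Section 4 controls the non-closedness of finite-dimensional images of Radon–Nikodým sets. The proofs are completed in Section 5.

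All spaces are real, and $\inf\varnothing=+\infty$, $\sup\varnothing=-\infty$. We write $\mathscr H^a$ for Hausdorff measure. If $S$ is null, or $\sigma$-finite, for $\mathscr H^a$, then Lipschitz images of $S\times\mathbb R^q$ are so for $\mathscr H^{a+q}$. If $\mathscr H^{a+q}(S\times[1,2]^q)$ is zero, or finite, then so is $\mathscr H^a(S)$ (Eilenberg's inequality, [10], 2.10.25).

For the Radon–Nikodým property (RNP) of closed bounded convex sets we refer to [2]. Weakly compact convex sets have it, and it passes to closed convex subsets, finite products and isomorphic images. A Banach space has the RNP if its unit ball does. Reflexive spaces and separable dual spaces are examples.

## 2. DUALITY THEOREMS

From now on $E,F$ are non-zero Banach spaces, $A:E\to F$ is any bounded linear map, and $K\subset F$ is any non-empty closed convex set.

Let $V\subset F$ and $W\subset E'$ be non-zero finite-dimensional subspaces. Denote by $W\otimes V$ the space of operators $x\mapsto\sum w_i(x)v_i$ with $w_i\in W$, $v_i\in V$, and put

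$$\mathscr D(V,W)=(W\otimes V)\times V\times W,\qquad N=\dim\mathscr D(V,W).$$

For a datum $(R,y,f)\in\mathscr D(V,W)$, define $p,d$ by (1) with $B=A+R$ in place of $A$. Let

$$\mathscr B=\{d<p<+\infty\},\qquad \mathscr G=\{-\infty<d<p<+\infty\}.$$

If $y-Bx=w\in K$ and ${}^tBg=f$, then

$$f(x)-[g(y)-\sigma_K(g)]=\sigma_K(g)-g(w).\tag{2}$$

**THEOREM 1.** *For any finite-dimensional $V_0\subset F$ and $W_0\subset E'$, there are finite-dimensional $V\supset V_0$ and $W\supset W_0$ such that $\mathscr B$ has $\sigma$-finite $\mathscr H^{N-2}$-measure in $\mathscr D(V,W)$.*

*Remark 1.* The exponent $N-2$ is best possible. Take $E=c_0$, $F=c_0\times\mathbb R$, $q=(0,1)$, $e_0=(2^{-i})_{i\ge1}\in\ell_1$, and

$$Ax=(x,-e_0(x)),\qquad K=\{(x,t):0\le t\le1-\|x\|\}.$$

We claim that $\mathscr H^{N-2}(\mathscr G)>0$ for *every* $V\ni q$ and $W\ni e_0$.

Consider data near $(0,q,e_0)$, and write $R=(R_1,R_2)$. Put

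$$e=(e_0-R_2)(I+R_1)^{-1},\qquad e'=f(I+R_1)^{-1},\qquad s=(e,1).$$

Then $B(E)=\ker s$, and $e\in W$ because ${}^t(I+R_1)$ maps $W$ onto itself. The finitely supported members of $W$ form a closed subspace not containing $e_0$. So $e$ has infinite support and does not attain its norm on $c_0$.

Suppose that $\|e\|=1$ and $s(y)=1$. Then $K\cap(y+B(E))=\{q\}$, and the solutions of ${}^tBg=f$ are $g=(e',0)+\lambda s$ with $\lambda\in\mathbb R$. Choose $\|x_i\|\le1$ with $e(x_i)\to1$. Then

$$\sigma_K(g)-g(q)\ge\limsup g(x_i,0)-\lambda\ge1-\|e'-e\|\ge\tfrac12 .$$

Since $K$ is bounded, (2) shows that the datum is in $\mathscr G$. Finally, $(R,y,f)\mapsto(e,s(y))\in W\times\mathbb R$ is a submersion, as one sees by varying $R$ in $W\otimes q$ and $y$ along $q$. The two conditions imposed therefore define a Lipschitz manifold of codimension 2.

**THEOREM 2.** *Suppose that one of the following conditions holds:*

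(i) *$E$ has the RNP;*

(ii) *$A(E)$ is closed, and the closed bounded convex subsets of $K$ have the RNP.*

*Then $V,W$ in Theorem 1 can be chosen so that, in addition:*

(a) *$\mathscr H^{N-3}(\mathscr G)=0$;*

(b) *the data for which $p$ is finite and not attained form a Lebesgue null set.*

Condition (ii) holds if $A(E)$ is closed and $K$ is locally compact in the norm or the weak topology. Indeed, each bounded part of $K$ then lies in a dilate of a compact neighbourhood in $K$. Remark 1 shows that (a) is false without some such condition. We do not know whether (i) characterizes the spaces $E$ for which (a) always holds.

*Remark 2.* The exponent $N-3$ is best possible. Let $E=\mathbb R^2$, $V=F=\mathbb R^4$ and $W=E'$, so that $N=14$ and $B$ is an arbitrary matrix. We construct $K$ for which $\mathscr G$ has Hausdorff dimension 11.

Let $\Omega$ be the set of pairs $\omega=(\tau,z)=(\sum a_i2^{-i},\sum b_i2^{-i})$ whose binary digits satisfy

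$$a_{4^k}=b_k,\qquad b_{4^k}=a_k,\qquad a_{4^k+1}=b_{4^k+1}=0\qquad(k\ge1).$$

This set is compact, and each of $\tau,z$ determines the other. Choosing the free digits at random gives a measure on $\Omega$ with mass at most $j^24^{-j}$ on each dyadic square of side $2^{-j}$. Hence $\dim\Omega=2$.

The set of values of $\tau$ is compact and nowhere dense. Let its bounded complementary intervals have midpoints $c_j$ and lengths $l_j$ $(j\ge1)$. Primes will refer to a second point $\omega'\in\Omega$. Define

$$\epsilon_j=2^{-j}\min\{|z-z'|^2:|\tau-\tau'|\ge l_j\}>0,\qquad t=\sum_{c_j<\tau}\epsilon_j,\qquad \chi=\sum_{c_j<\tau}c_j\epsilon_j .$$

Then $t$ and $\chi$ are continuous on $\Omega$ with values in $[0,1]$, and

$$|\chi-\chi'|\le|t-t'|\le|z-z'|^2,\qquad \chi'-\chi-\tau(t'-t)>0\quad(\omega'\ne\omega).\tag{3}$$

Put $s_\omega=(1,t,\chi,z)$, $S_\omega=(1,t,\chi,z+1)$ and

$$K=\{w\in\mathbb R^4:s_\omega(w)\le z^2,\ S_\omega(w)\le z^2+3\ \text{ for all }\omega\in\Omega\}.$$

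We need three facts about $K$.

First, the epigraph of $\sigma_K$ is the closed convex cone generated by the vectors $(s_\omega,z^2)$, $(S_\omega,z^2+3)$ and $(0,1)$. No closure is needed, since these generators form a compact set in an open half-space. Let $u_\omega=(\chi-\tau t,\tau,-1,0)$. By (3), $s_{\omega'}(u_\omega)=S_{\omega'}(u_\omega)\le0$, with equality only for $\omega'=\omega$. Hence, if $\sigma_K(g)<\infty$ and $g(u_\omega)=0$, then

$$g=as_\omega+bS_\omega,\qquad a,b\ge0,\qquad\sigma_K(g)=(a+b)z^2+3b.\tag{4}$$

Secondly, for $|\theta|<1$ the point $w_{\omega,\theta}=(-z^2-\theta t,\theta,0,2z)$ is in $K$ by (3), and $s_\omega(w_{\omega,\theta})=z^2$.

Thirdly, discard the countably many $\omega$ for which $z$ is not a limit of larger values $z'$. If $w\in K$ and $s_\omega(w)=z^2$, then $(s_{\omega'}-s_\omega)(w)\le z'^2-z^2$. Letting $z'\downarrow z$ and using (3), we get $w_4\le2z\le2$.

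Now let $|\lambda|<\frac12$, $M\in GL_2(\mathbb R)$, $\xi\in\mathbb R^2$, $b>0$, and put

$$v=(-z-\lambda t,\lambda,0,1),\qquad B=[u_\omega,v]M,\qquad y=w_{\omega,\theta}+B\xi,\qquad f(x)=b(Bx)_4 .$$

Both problems are feasible, since $y-B\xi\in K$ and ${}^tB(bS_\omega)=f$. As ${}^tBs_\omega=0$, every $w\in K\cap(y+B(E))$ has $s_\omega(w)=z^2$. Every $g$ with ${}^tBg=f$ and $\sigma_K(g)<\infty$ has the form (4), with the same $b$. Thus $\sigma_K(g)-g(w)=b(3-w_4)\ge b$, and the datum is in $\mathscr G$ by (2).

The parameters are locally Lipschitz functions of the datum. The last two rows of $B$ give $M$, and then $BM^{-1}$ gives $\tau$, $\lambda$ and $z+\lambda t$. These give $z$, because $|\lambda|<\frac12$ and $|t-t'|\le|z-z'|$. Finally $f$ gives $b$, and $y$ gives $\xi$ and $\theta$. Besides $\omega$ there are nine free real parameters, so $\dim\mathscr G\ge11$.

**COROLLARY.** *Let $V,W$ be as in Theorem 1, and let $\Phi:\mathbb R\to\mathscr D(V,W)$ be locally Lipschitz. Then almost every translate of $\Phi$ misses $\mathscr B$. Under the hypotheses of Theorem 2, with $V,W$ as given there, almost every translate of a locally Lipschitz $\Phi:\mathbb R^3\to\mathscr D(V,W)$ misses $\mathscr G$.*

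*Proof.* The bad translations form a locally Lipschitz image of $\mathscr B\times\mathbb R$, respectively of $\mathscr G\times\mathbb R^3$. Both images are $\mathscr H^N$-null.

*Remark 3.* In infinite dimensions it may happen that one of the two problems is feasible only for exceptional data, and the proofs treat this case separately.

- For the primal problem, the case arises only if $K+A(E)+V$ has empty interior for every finite-dimensional $V$. It is excluded if $K$ has an interior point or $A(E)$ has finite codimension. Theorem 1 then holds for every $W$ and every $V$ containing a fixed finite-dimensional subspace.
- For the dual problem, the case is excluded if, for example, $K$ is bounded and $A$ is an isomorphic embedding.

Neither case occurs in Remarks 1 and 2.

## 3. FINITE-DIMENSIONAL RELATIONS

Let $G$ be a non-empty convex set in $\mathbb R^m\times\mathbb R^k$, not necessarily closed, where $m,k\ge1$. Put $\sigma=\sigma_G$, $n=m+k$ and $N=mk+n$. We identify Euclidean spaces with their duals. For a linear map $R:\mathbb R^m\to\mathbb R^k$, $y\in\mathbb R^k$ and $f\in\mathbb R^m$, let

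$$p=\inf\{f(\xi):(\xi,y-R\xi)\in G\},\qquad d=\sup_{h\in\mathbb R^k}\,[h(y)-\sigma({}^tRh-f,h)].\tag{5}$$

Let $\bar p$ be the infimum with $\overline G$ in place of $G$. Then $d\le\bar p\le p$.

As a function of $y$, $d$ is the biconjugate of the convex function $p$, whose domain is $H_R=\{v+R\xi:(\xi,v)\in G\}$. So if $y\in\operatorname{int}H_R$, then $p=d$, and $d$ is attained when finite. Consequently, if $d<p<+\infty$, then $H_R$ has a supporting hyperplane at $y$. That is, there is a unit vector $s$ with

$$s=({}^tRh,h),\qquad h(y)=\sigma(s).\tag{6}$$

This $s$ attains its maximum over $\overline G$ at every point of $\overline G$ of the form $(\xi,y-R\xi)$.

**THEOREM 3.** (a) *The data with $d<p<+\infty$ form a set of $\sigma$-finite $\mathscr H^{N-2}$-measure.*

(b) *The data with $-\infty<d<\bar p<+\infty$ form an $\mathscr H^{N-3}$-null set.*

We use two published results. The first is the sharpening by Fu, Pokorný and Rataj [11] of a theorem of Ewald, Larman and Rogers [8].

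(I) *For a convex body in $\mathbb R^n$, the pairs $(u,s)$ of unit vectors such that the face exposed by $s$ contains a non-degenerate segment parallel to $u$ form a set of $\sigma$-finite $\mathscr H^{n-2}$-measure.*

This extends to any closed convex set: intersect it with balls of integer radius and add the unit ball.

The second is the theorem of Caravenna and Daneri [3] that the conditional measures of Lebesgue measure on the faces of a convex function are equivalent to the Hausdorff measures of those faces. We use it in the following form.

(II) *Let $\psi$ be a differentiable convex function on $\mathbb R^n$. A Lebesgue measurable set is null if it meets each convex set $\Phi=\{\nabla\psi=u\}$ in an $\mathscr H^{\dim\Phi}$-null set.*

The pairs considered in Step 2 below follow the idea of Tunçel and Wolkowicz [18], who connect gaps with failure of complementarity in the homogeneous problem. For a related measure-theoretic treatment of nondegeneracy see [6].

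*Proof of Theorem 3. Step 1: counting.* Say that a datum is *incident* with a pair $(u,s)$ of unit vectors if (6) holds, $s$ attains its maximum on $\overline G$, and $u=(\xi,-R\xi)$ for some $\xi$. We claim that the data incident with pairs from a set $\Sigma$ are covered by countably many Lipschitz images of subsets of $\Sigma\times\mathbb R^{N-n}$. For those which also satisfy $f(\xi)=0$, we claim that $\Sigma\times\mathbb R^{N-n-1}$ suffices.

Both $\xi$ and $h$ are non-zero. Consider the data of norm at most $l$ for which $|\xi_i|,|h_j|\ge1/l$ and the maximum of $s$ is attained at a point of norm at most $l$. On the vectors $s$ concerned, $\sigma$ is $l$-Lipschitz. Given $(u,s)$, the incidence equations determine row $j$ and column $i$ of $R$, and the coordinate $y_j$, as Lipschitz functions of $(u,s)$ and the remaining coordinates. The number of remaining coordinates is

$$(m-1)(k-1)+(k-1)+m=N-n.$$

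The equation $f(\xi)=0$ determines $f_i$ as well. Taking the union over $i,j,l$ proves the claim.

*Step 2: singular pairs.* Let $C$ be the asymptotic cone of $\overline G$, let $C^0$ be its polar, and let $P$ be the nearest-point map onto $C$. Note that $\operatorname{dom}\sigma\subset C^0$. Call $(u,s)$ *complementary* if $u\in C$, $s\in C^0$ and $s(u)=0$. By Moreau's decomposition, these are exactly the pairs $(Pz,z-Pz)$, and $z=u+s$.

Call a complementary pair *singular* if there are $w\in\overline G$ and $g\in\operatorname{dom}\sigma$ with

$$s(w)=\sigma(s),\qquad g(u)=0,\qquad\sigma'(s;g)>g(w).\tag{7}$$

Here $\sigma'(s;g)$ is the one-sided directional derivative. The set $\mathscr S$ of sums $u+s$ of singular pairs is a continuous image of a Borel set, so it is Lebesgue measurable.

We apply (II) to $\psi(z)=\frac12|Pz|^2$, whose gradient is $P$. The fibre over $u\in C$ is $u+(C^0\cap u^\perp)$. If $(u,s)$ is singular, then $s$ and $g$ lie in the convex cone $\Delta=\operatorname{dom}\sigma\cap u^\perp$. If $\Delta$ has smaller dimension than the fibre, it is null there. Otherwise, almost every $s\in\Delta$ is a relative interior point at which $\sigma|_\Delta$ is differentiable. At such a point, each $w\in\overline G$ with $s(w)=\sigma(s)$ is a subgradient of $\sigma$, so it restricts to the gradient. Then $\sigma'(s;g)=g(w)$ for all $g\in\Delta$, and (7) fails. This includes the case of a one-point fibre. Hence $\mathscr S$ is null.

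Both kinds of pairs are preserved when $u$ and $s$ are multiplied by independent positive scalars, and $P$ is Lipschitz. By Eilenberg's inequality, the complementary pairs of unit vectors have finite $\mathscr H^{n-2}$-measure, and the singular ones have $\mathscr H^{n-2}$-measure zero.

*Step 3: a gap for $\overline G$.* Suppose that $d<\bar p<+\infty$. Applied to $\overline G$, the argument preceding the theorem gives $s$ as in (6). Moreover $\bar p$ is not lower semicontinuous at $y$. So there are $y_i\to y$, $\epsilon>0$ and $\xi_i$ with

$$(\xi_i,y_i-R\xi_i)\in\overline G,\qquad f(\xi_i)\le\bar p-\epsilon .$$

The sequence $(\xi_i)$ has no bounded subsequence. Normalizing, we obtain a unit vector $u=(\xi,-R\xi)\in C$ with $f(\xi)\le0$. Since $\bar p$ is finite, $f(\xi)=0$. The pair $(u,s)$ is complementary and incident with the datum.

Suppose also that $d>-\infty$. Choose $w=(\xi_0,y-R\xi_0)\in\overline G$ and $g=({}^tRh_0-f,h_0)\in\operatorname{dom}\sigma$. Then

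$$s(w)=\sigma(s),\qquad g(u)=0,\qquad g(w)=h_0(y)-f(\xi_0).$$

Insert $h_0+\lambda h$ in (5) and let $\lambda\to+\infty$. This gives

$$d\ge h_0(y)-\lim_{\lambda\to\infty}[\sigma(g+\lambda s)-\lambda\sigma(s)]=f(\xi_0)+g(w)-\sigma'(s;g).$$

Since $f(\xi_0)\ge\bar p>d$, the pair is singular. Steps 1 and 2 now give (b).

*Step 4.* Let $d<p<+\infty$. If $\bar p=p$, the datum is incident with a complementary pair by Step 3. If $\bar p<p$, then $\overline G$ contains two distinct points of the form $(\xi,y-R\xi)$. Both lie in the face exposed by the vector $s$ of (6), so the datum is incident with a pair described in (I). In either case the pair comes from a fixed set of $\sigma$-finite $\mathscr H^{n-2}$-measure, and Step 1 gives (a). This proves Theorem 3.

## 4. IMAGES OF RADON–NIKODÝM SETS

The image of a closed bounded convex set under finitely many linear forms need not be closed. Under the RNP, the defect can be confined by adding further forms.

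**THEOREM 4.** *Let $X$ be an infinite-dimensional Banach space, and let $Q_1,Q_2,\dots$ be non-empty closed bounded convex sets in $X$ with the RNP. Let $Z_0\subset X'$ be finite-dimensional and $j\ge1$. Then there is a subspace $Z$, with $Z_0\subset Z\subset X'$ and $\dim Z/Z_0=j$, for which the evaluation map $\Pi:X\to Z'$ has the following property. If $s\in Z\setminus Z_0$, $\zeta\in\overline{\Pi(Q_r)}$ and $\zeta(s)=\sigma_{Q_r}(s)$, then $\zeta\in\Pi(Q_r)$.*

Steps 1–3 below adapt the representation of Radon–Nikodým sets as weak* $H_\delta$-sets, due to Ghoussoub and Maurey [12]. We give the argument in full, since we need a non-separable version with prescribed linear forms. We use the theorem of Phelps and Bourgain that the forms strongly exposing a non-empty closed bounded convex set with the RNP are dense in $X'$ ([2], Chapter 3).

*Proof.* After translations, we may assume that each $Q_r$ contains $0$.

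*Step 1: slicing.* Fix $Q=Q_r$ and $\epsilon=1/l$, where $l$ is a positive integer. We define unit forms $y_\alpha$ and numbers $c_\alpha\ge\epsilon$ by transfinite induction. Put

$$Q^\alpha=\{x\in Q:y_\beta(x)\le c_\beta\text{ for all }\beta<\alpha\}.$$

If $Q^\alpha$ contains a point of norm greater than $\epsilon$, choose a unit form $y_\alpha$ which strongly exposes $Q^\alpha$ and has supremum greater than $\epsilon$ there. Then choose $c_\alpha\ge\epsilon$ so that $S_\alpha=Q^\alpha\setminus Q^{\alpha+1}$ is non-empty and has diameter at most $\epsilon$. The process stops at an ordinal $\kappa$, and $Q^\kappa$ lies in the ball of radius $\epsilon$.

Let $S_{\alpha,i}=\{x\in Q^\alpha:y_\alpha(x)>c_\alpha+1/i\}$. For fixed $i$, these sets have mutual distances at least $1/i$. So any point is at distance less than $1/(2i)$ from at most one of them.

*Step 2: separable reduction.* By making countably many choices alternately in $X$ and $X'$, we obtain:

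- countable sets $P_r\subset Q_r$ which contain $0$ and are closed under rational convex combinations;
- a countable rational subspace $Y_0\subset X'$, whose closure $Y$ is infinite-dimensional and contains $Z_0$.

We can arrange the following for every $r$.

1. $\sup_{P_r}y=\sigma_{Q_r}(y)$ for all $y\in Y_0$, and hence for all $y\in Y$.
2. Each non-zero difference of two points of $P_r$ is normed by a unit form in $Y_0$.
3. For each $\epsilon$, let $I=I(r,\epsilon)$ be the countable set of $\alpha$ such that $\operatorname{dist}(x,S_{\alpha,i})<1/(2i)$ for some $x\in P_r$ and some $i$. Then $y_\alpha\in Y_0$ for all $\alpha\in I$.

Fix $r$ and write $P=\overline{P_r}$. If $S_\alpha$ meets $P$, then $\alpha\in I$. Hence

$$P\cap Q^\alpha=\{x\in P:y_\beta(x)\le c_\beta\text{ for all }\beta\in I,\ \beta<\alpha\}.\tag{8}$$

By property 2, we may regard $P$ isometrically as a subset of $Y'$. Its weak* closure $\widehat Q$ is convex and weak* compact. By property 1, $\widehat Q$ contains the canonical image of $Q$.

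*Step 3: covering $\widehat Q\setminus P$.* For $\epsilon=1/l$, $\alpha\in I\cup\{\kappa\}$, $y\in Y_0$ and rational $\eta>0$, let

$$D=\{z\in\widehat Q:\ z(y_\beta)\le c_\beta\ (\beta\in I,\ \beta<\alpha),\quad z(y)\ge\sigma_{P\cap Q^\alpha}(y)+\eta\}.$$

These are countably many weak* compact convex sets. We discard the empty ones.

*Each $D$ is at positive norm distance from $P$.* Suppose that $x\in P$, $z\in D$ and $\|x-z\|\le\gamma$. By (8), $x/(1+\gamma/\epsilon)\in P\cap Q^\alpha$. Therefore

$$\sigma_{P\cap Q^\alpha}(y)+\eta-\gamma\|y\|\le y(x)\le(1+\gamma/\epsilon)\,\sigma_{P\cap Q^\alpha}(y),$$

which is impossible for small $\gamma$.

*The sets $D$ cover $\widehat Q\setminus P$.* Let $z\in\widehat Q$ belong to none of them. Given $\epsilon$, let $\alpha$ be the least member of $I$ with $z(y_\alpha)>c_\alpha$, or let $\alpha=\kappa$ if there is none. Then $z(y)\le\sigma_{P\cap Q^\alpha}(y)$ for all $y\in Y$, so $z$ is in the weak* closure of $P\cap Q^\alpha$. If $\alpha<\kappa$, it is even in the weak* closure of $P\cap S_\alpha$. In both cases $z$ is in the weak* closure of a subset of $P$ of diameter at most $2\epsilon$. Thus $\operatorname{dist}(z,P)\le2\epsilon$ for all $\epsilon$, and $z\in P$ because $P$ is complete.

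*Step 4: choice of the forms.* Fix one of the sets $D$, an integer $l\ge1$, an index $i\le j$ and a sign. Let $\Lambda$ be the compact set of $(a,\lambda)\in Z_0\times[-1,1]^j$ with $\|a\|\le l$ and $\lambda_i=\pm1$, according to the chosen sign. Let $O$ be the set of $t\in Y^j$ such that

$$\sigma_D(s)<\sigma_Q(s)\qquad\text{for all }s=a+\textstyle\sum_\nu\lambda_\nu t_\nu,\quad(a,\lambda)\in\Lambda .$$

The set $O$ is open by compactness. We show that it is dense.

Let $t\in Y^j$, $\delta>0$ and $0<\gamma<\operatorname{dist}(D,P)$. The forms $s$ associated with $t$ constitute a compact set. So there is a finite set $\Phi\subset P$ with $\max_\Phi s>\sigma_Q(s)-\delta\gamma$ for all of them. The convex hull of $\Phi$ lies in $P$, so it misses the weak* compact convex set $D+\{z:\|z\|\le\gamma\}$. Hence some unit $\tau\in Y$ satisfies $\min_\Phi\tau\ge\sigma_D(\tau)+\gamma$.

Replace $t_i$ by $t_i\pm\delta\tau$. Each $s$ then becomes $s+\delta\tau$, and

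$$\sigma_Q(s+\delta\tau)>\sigma_Q(s)-\delta\gamma+\delta(\sigma_D(\tau)+\gamma)\ge\sigma_D(s)+\delta\sigma_D(\tau)\ge\sigma_D(s+\delta\tau).$$

This proves density.

By Baire's theorem, some $t$ lies in all the sets $O$, for all $r$, and has components linearly independent modulo $Z_0$. Let $Z$ be spanned by $Z_0$ and these components. By homogeneity, $\sigma_D(s)<\sigma_Q(s)$ for every $D$ and every $s\in Z\setminus Z_0$.

Now let $\zeta$ be as in the statement. By compactness, $\zeta$ is the restriction to $Z$ of some $z\in\widehat Q$. Since $z(s)=\sigma_Q(s)$, the point $z$ lies in no $D$. So $z\in P$ and $\zeta\in\Pi(Q)$. This proves Theorem 4.

## 5. PROOFS OF THEOREMS 1 AND 2

**LEMMA.** *Let $S$ be the image of a non-empty closed convex subset of a Banach space under a bounded linear map into a Banach space $X$. Suppose that $S+U$ has empty interior for every finite-dimensional $U\subset X$. Then for each finite-dimensional $U_0$ and each $j\ge1$, there is $U\supset U_0$ with $\dim U/U_0=j$ and $(S+U_0)\cap U\subset U_0$.*

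*Proof.* By iteration, it is enough to treat $j=1$. Let $U_1$ be spanned by $U_0$ and a point of $S$. If the assertion fails, every vector has a non-zero multiple in the convex set $S_1=S+U_1$, which contains $0$. So $X$ is the union of the sets $\pm iS_1$, $i=1,2,\dots$.

Now $S_1$ is a countable union of bounded linear images of closed bounded convex subsets of a Banach space. By Baire's theorem, the closure of one of these images has an interior point. Such an image has the same interior as its closure [13]. So $S_1$ has an interior point, contrary to the hypothesis.

*Proof of Theorem 1.* We may assume that $V_0$ and $W_0$ are non-zero.

*Case 1: $K+A(E)+V$ has empty interior for every finite-dimensional $V$.* Take $W=W_0$, of dimension $m$. By the Lemma, choose $V$ with $\dim V/V_0=m+4$ and $(K+A(E))\cap V\subset V_0$.

If $p<+\infty$, then $y-Rx\in V_0$ for some $x$. Here $Rx$ depends only on the $m$ parameters $x|_W$, and the relation determines $m+4$ coordinates of $y$. So all data with $p<+\infty$ lie in a smooth image of $\mathbb R^{N-4}$. This proves both Theorems 1 and 2 in Case 1.

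*Case 2: $K+A(E)+V$ has an interior point for some finite-dimensional $V$.* Enlarge $V$ to contain this point and $V_0$. Then $0\in\operatorname{int}(K+A(E)+V)$. Let $W$ be arbitrary, and put

$$\Gamma=\{(x,v)\in E\times V:v-Ax\in K\},\qquad G=\{(x|_W,v):(x,v)\in\Gamma\}\subset W'\times V .$$

The set $G$ is non-empty and convex. Since $y-(A+R)x\in K$ means $(x,y-Rx)\in\Gamma$, the infima in (1) and (5) are equal, and one is attained exactly when the other is.

We use the standard formula ([19], Theorem 2.8.3)

$$\sigma_{T^{-1}(K)}(\ell)=\min\{\sigma_K(g):{}^tTg=\ell\},$$

valid for a bounded linear map $T$ between Banach spaces when $0$ is interior to $K-\operatorname{range}T$. For $T(x,v)=v-Ax$ it gives

$$\sigma_G({}^tRh-f,h)=\min\{\sigma_K(g):g|_V=h,\ {}^t(A+R)g=f\}.$$

So the suprema in (1) and (5) are equal too. Theorem 1 now follows from Theorem 3(a), for this $V$ and every $W$.

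*Proof of Theorem 2.* Only Case 2 remains. Keep the space $V$ chosen there, and let $k=\dim V$. The convex cone $S={}^tA(\operatorname{dom}\sigma_K)\subset E'$ is a bounded linear image of the epigraph of $\sigma_K$, so the Lemma applies to it.

Suppose first that $S+W$ has empty interior for every finite-dimensional $W$. Choose $W$ with $\dim W/W_0=k+4$ and $S\cap W\subset W_0$. If $d>-\infty$, then $f-{}^tRg={}^tAg\in S\cap W$ for some $g$. Hence

$$f\in{}^tR(V')+W_0.\tag{9}$$

The data satisfying (9) lie in a smooth image of $\mathbb R^{N-4}$, which gives (a). A datum with finite $p$ either satisfies (9) or lies in $\mathscr B$, which gives (b).

In the remaining case, we may enlarge $W_0$ so that $S+W_0=E'$. If $E$ is finite-dimensional, take $W=E'$; then $G$ is closed.

Suppose that $E$ is infinite-dimensional. The sets $Q_r=\{(x,v)\in\Gamma:\|x\|+\|v\|\le r\}$ have the RNP. This is clear under (i). Under (ii), the equality $S+W_0=E'$ forces $\ker A$ to be finite-dimensional. If $\pi$ is a bounded projection onto $\ker A$, then $(x,v)\mapsto(v-Ax,\pi x,v)$ is an isomorphic embedding. It carries $Q_r$ into the product of a closed bounded convex subset of $K$ and a compact convex set, so $Q_r$ has the RNP.

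Apply Theorem 4 to the non-empty sets $Q_r$, with $X=E\times V$, $Z_0=W_0\times V'$ and $j=k+4$. The resulting space has the form $Z=W\times V'$, and $G=\Pi(\Gamma)$. We claim that

$$\zeta\in\overline G\setminus G,\quad s\in Z,\quad \zeta(s)=\sigma_G(s)\quad\text{imply}\quad s\in W_0\times V'.\tag{10}$$

Let $(x_i,v_i)\in\Gamma$ and $\Pi(x_i,v_i)\to\zeta$. Every $e\in E'$ can be written as $e=-{}^tAg+w$ with $\sigma_K(g)<\infty$ and $w\in W_0$. Then

$$e(x_i)\le\sigma_K(g)-g(v_i)+w(x_i),$$

and the right side is bounded. By the uniform boundedness principle, $(x_i)$ is bounded. So $\zeta\in\overline{\Pi(Q_r)}$ for some $r$, and Theorem 4 gives (10).

(a) Consider a datum in $\mathscr G$. If $\bar p=p$, it belongs to the null set of Theorem 3(b). This settles the case where $G$ is closed.

If $\bar p<p$, some point $\zeta=(\xi,y-R\xi)$ lies in $\overline G\setminus G$. The vector $s$ of (6) attains its maximum at $\zeta$. By (10), ${}^tRh\in W_0$ for some unit vector $h\in V'$. For each $h$ these are $k+4$ independent linear conditions on $R$, and $h$ has $k-1$ parameters. So such data form a set of dimension at most $N-5$.

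(b) Let $L_R=\{\xi:(\xi,-R\xi)\in C\}$, where $C$ is the asymptotic cone of $\overline G$. Discard the following data:

- those for which $y$ is a boundary point of $H_R$;
- those for which $f\ge0$ on $L_R$ and $f$ vanishes at a non-zero point of $L_R$;
- if $E$ is infinite-dimensional, those satisfying (9).

The first two sets are Borel. For fixed $R$, they confine $y$, respectively $f$, to the boundary of a convex set, so they are null by Fubini's theorem. The third set has dimension at most $N-4$.

Consider a remaining datum with finite $p$. Since $y\in\operatorname{int}H_R$, we have $p=\bar p=d$, and $d$ is attained in (5) at some $h$. Since $\bar p$ is finite, $f\ge0$ on $L_R$, and hence $f>0$ on $L_R\setminus\{0\}$. Minimizing sequences for $\bar p$ are therefore bounded, and $\bar p$ is attained at some $\zeta=(\xi,y-R\xi)\in\overline G$.

The form $s=({}^tRh-f,h)$ satisfies $\zeta(s)=h(y)-d=\sigma_G(s)$. If $G$ is not closed, then (9) fails, so $s\notin W_0\times V'$, and (10) gives $\zeta\in G$. Thus $\zeta\in G$ in every case, and $p$ is attained. This proves Theorem 2.

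## REFERENCES

1. J. M. Borwein and W. B. Moors, Stability of closedness of convex cones under linear mappings II. *J. Nonlinear Anal. Optim.* **1** (2010), 1–7.
2. R. D. Bourgin, "Geometric Aspects of Convex Sets with the Radon–Nikodým Property." Lecture Notes in Math. 993, Springer, Berlin, 1983.
3. L. Caravenna and S. Daneri, The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.* **258** (2010), 3604–3661.
4. J. Dieudonné, Sur la séparation des ensembles convexes. *Math. Ann.* **163** (1966), 1–3.
5. S. T. Dinh and T. S. Pham, Stability of closedness of closed convex sets under linear mappings. arXiv:2001.07896.
6. D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization. arXiv:1005.1082.
7. M. Dür, B. Jargalsaikhan and G. Still, Genericity results in linear conic programming—a tour d'horizon. *Math. Oper. Res.* **42** (2017), 77–94.
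8. G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** (1970), 1–20.
9. K. Fan, Asymptotic cones and duality of linear relations. *J. Approximation Theory* **2** (1969), 152–159.
10. H. Federer, "Geometric Measure Theory." Springer, New York, 1969.
11. J. H. G. Fu, D. Pokorný and J. Rataj, Kinematic formulas for sets defined by differences of convex functions. *Adv. Math.* **311** (2017), 796–832.
12. N. Ghoussoub and B. Maurey, $H_\delta$-embeddings in Hilbert space and optimization on $G_\delta$-sets. *Mem. Amer. Math. Soc.* **62** (1986), no. 349.
13. G. J. O. Jameson, Convex series. *Proc. Cambridge Philos. Soc.* **72** (1972), 37–47.
14. P. D. Khanh, V. V. H. Khoa and T. H. Mo, Algebraic Farkas lemma and strong duality for perturbed conic linear programming. arXiv:2601.10390.
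15. G. Pataki and L. Tunçel, On the generic properties of convex optimization problems in conic form. *Math. Program.* **89** (2001), 449–457.
16. C. Pouchol, E. Trélat and C. Zhang, Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel–Rockafellar duality. arXiv:2603.11859.
17. S. P. Schurr, A. L. Tits and D. P. O'Leary, Universal duality in conic convex optimization. *Math. Program.* **109** (2007), 69–88.
18. L. Tunçel and H. Wolkowicz, Strong duality and minimal representations for cone optimization. *Comput. Optim. Appl.* **53** (2012), 619–648.
19. C. Zălinescu, "Convex Analysis in General Vector Spaces." World Scientific, Singapore, 2002.
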